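\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\m}{\mathsf m}
\newcommand{\ed}{\mathrm e}
\newcommand{\diff}{\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Repeated differentiation for generalized Ewens permutations]{Repeated differentiation of the characteristic polynomial of generalized Ewens random permutations}
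\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We locate the zeros of the $k$-th derivative of the characteristic polynomial of a generalized Ewens permutation matrix of size $n$. The weights belong to the logarithmic class with parameter $\gamma>0$, which contains the uniform and Ewens measures. We obtain the limit distribution of the zeros for fixed $k$, and whenever $k\to\infty$ with $k/n\to t<1$, after zooming in on the unit circle if $k=o(n)$. The limit is always random. For $k\to\infty$ it is an explicit function of the set of subsums of the Poisson--Dirichlet process, each gap of which produces a circle of zeros. It is then carried by countably many circles, possibly together with the origin, exactly when $\gamma\le1/\log2$. We prove a similar result for the high derivatives of the Poisson holomorphic chaos. The proof recovers the microscopic limit of the polynomial from the values of its $k$-th derivative on a short arc.
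\end{abstract}

\maketitle

\section{Introduction}

The motion of the zeros of a random polynomial under differentiation has received much attention since the work of Pemantle and Rivin \cite{PR}. For i.i.d.\ roots, one derivative leaves the limit distribution unchanged \cite{Kab}, and so do $o(n/\log n)$ derivatives under a regularity condition \cite{ANP}. When the number of derivatives is a fraction $t$ of the degree $n$, the zeros move macroscopically. O'Rourke and Steinerberger \cite{OS} and Hoskins and Kabluchko \cite{HK} predicted a deterministic evolution for rotationally invariant initial distributions. It holds for models with independent coefficients \cite{FY,HK} and for products $\prod_j(z^m-r_j^m)$ with many factors \cite{GNV,NV,HP}. It has recently been established for i.i.d.\ roots \cite{OR26,Jal}.

The uniform distribution on the unit circle is a delicate initial condition, as pointed out in \cite{GNV,HP}. For Kac polynomials, Feng and Yao \cite{FY} showed that the zeros spread over the disk of radius $1-t$, in agreement with the prediction. The zeros of $1-z^n$, on the other hand, jump to the origin at once. Unitary matrices provide natural polynomials with this initial condition. The critical points of their characteristic polynomials have been studied under the Haar measure, at the global scale in \cite{OR16} and at distance $1/n$ from the circle in \cite{Mez,DFF}.

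We consider permutation matrices. François \cite{Fra}, extending a result of Coste, Lambert and Zhu \cite{CLZ}, proved that under generalized Ewens measures their characteristic polynomial converges in the unit disk $\D$ to a Poisson holomorphic chaos $F$, of the kind introduced by Coste \cite{Cos}. Neither the polynomial nor $F$ has a zero in $\D$. We ask where the zeros of their derivatives are. To our knowledge this has not been studied, even for the first derivative.

The answer lies between the two examples above and does not follow the deterministic evolution. For a uniform permutation, the zeros of the $\lfloor tn\rfloor$-th derivative gather on countably many circles with random radii, and possibly at the origin. Each circle corresponds to a macroscopic interval of sizes for which the permutation has no invariant set. The circles appear as soon as the order of the derivative tends to infinity, however slowly.

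\begin{definition}[Generalized Ewens measure, \cite{NZ}]
Given positive weights $\Theta=(\theta_\ell)_{\ell\ge1}$, the \textbf{generalized Ewens measure} gives to $\sigma\in S_n$ the probability
\[
\frac1{n!\,h_n}\prod_{\ell=1}^n\theta_\ell^{C_\ell(\sigma)},
\]
where $C_\ell(\sigma)$ counts the cycles of length $\ell$ and $h_n$ is a normalizing constant.
\end{definition}

With $g_\Theta(z)=\sum_\ell\theta_\ell z^\ell/\ell$, one has $\sum_nh_nz^n=\exp g_\Theta(z)$. We write $A_n$ for the matrix of a permutation with this law, and
\[
p_n(z)=\det(1-zA_n)=\prod_{\ell=1}^n(1-z^\ell)^{C_\ell}.
\]
Since $\det(z-A_n)=\pm p_n(z)$, the choice of convention does not affect the zeros of the derivatives. Zeros are always counted with multiplicity.

\section{Main results}

\subsection{Zeros of the derivatives}

We work under the hypothesis of \cite{Fra}.

\begin{definition}[Logarithmic class]
The weights $\Theta$ are in the \textbf{logarithmic class with parameter $\gamma>0$} if, for some $0<r<r'$, $\phi\in(0,\pi/2)$ and $K\in\C$, the function $g_\Theta$ is holomorphic on $\{z\ne r:|z|\le r',\ |\arg(z-r)|\ge\phi\}$ and
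\[
g_\Theta(z)=-\gamma\log(1-z/r)+K+O(z-r)\qquad\text{as }z\to r.
\]
\end{definition}

The Ewens measure with parameter $\theta$ has $\gamma=\theta$, and the uniform measure has $\gamma=1$. We denote by $V=(V_1>V_2>\cdots)$ a Poisson--Dirichlet sequence with parameter $\gamma$. It is the limit in law of the ranked cycle lengths divided by $n$.

For a family $\xi$ of nonnegative numbers, put $\xi_I=\sum_{j\in I}\xi_j$. Its \textbf{set of subsums} $\cS(\xi)$ consists of the finite values of $\xi_I$, where $I$ is any set of indices, possibly empty or infinite. A \textbf{gap} of a closed set $\cS\subset\R$ is a bounded component of its complement. Let $\m_\rho$ be the uniform probability measure on $\{|z|=\rho\}$, with $\m_0=\delta_0$.

\begin{definition}[Limit measures]
Let $\cS\subset[0,\infty)$ be closed with $0\in\cS$, and let $0<t<\sup\cS$. We set
\[
\mu_{\cS,t}=\int_t^{\sup\cS}\m_{\rho(x)}\,\diff x,
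\]
where
\[
\rho(x)=\begin{cases}
1-t/x&\text{if }x\in\cS,\\[2pt]
\exp\big(\frac1{b-a}\int_a^b\log(1-t/u)\,\diff u\big)&\text{if $x$ is in a gap $(a,b)$ with }a\ge t,\\[2pt]
0&\text{if $x$ is in a gap $(a,b)$ with }a<t.
\end{cases}
\]
We let $\nu_\infty$ be the image of the Lebesgue measure on $(0,1)$ under the map equal to $1/x$ on $\cS(V)$ and to $\log(b/a)/(b-a)$ on each gap $(a,b)$ of $\cS(V)$.
\end{definition}

The set $\cS=[0,1]$ gives the limit of \cite{FY} for Kac polynomials, and $\cS=\{0,1\}$ gives the limit for $1-z^n$.

To describe a fixed order $k$, let $U_0,U_1,\dots$ be independent and uniform on the unit circle $\T$. We write $\bE$ for the expectation over such auxiliary variables, with $V$ fixed, and define
\begin{equation}\label{eq:Phi}
\Phi(s)=\prod_{j\ge1}\frac{1-U_j\ed^{-sV_j}}{1-U_j},\qquad
J_k(y)=\frac1k\,\bE\log|\Phi^{(k)}(ky)|\quad(y\in\R).
\end{equation}
Up to normalization, $\Phi$ is the microscopic limit found by Bahier \cite{Bah}, and $J_k$ is a Jessen function in the spirit of \cite{JT}. When $k=o(n)$, we record the zeros through the following measure on $\R\times\T$:
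\[
\Xi_{n,k}=\frac1n\sum_{\zeta\ne0:\ p_n^{(k)}(\zeta)=0}\delta_{\left(\frac nk\log\frac1{|\zeta|},\ \frac\zeta{|\zeta|}\right)}.
\]

\begin{theorem}[Zeros of the derivatives of $p_n$]\label{th:main}
Let $\Theta$ be in the logarithmic class with parameter $\gamma>0$. As $n\to\infty$, the following limits hold in law for the weak topology, jointly with the convergence of the normalized cycle lengths to $V$.
\begin{enumerate}
\item[(i)] If $k/n\to t\in(0,1)$, then $\frac1n\sum_{p_n^{(k)}(\zeta)=0}\delta_\zeta\to\mu_{\cS(V),t}$.
\item[(ii)] If $k\to\infty$ and $k/n\to0$, then $\Xi_{n,k}\to\nu_\infty\otimes\m_1$.
\item[(iii)] If $k\ge1$ is fixed, then almost surely $J_k$ is convex and $\nu_k=J_k''$ is a probability measure on $[0,\infty)$. Moreover, $\Xi_{n,k}\to\nu_k\otimes\m_1$.
\end{enumerate}
\end{theorem}

The limit of $p_n$ in $\D$ is, by \cite[Theorem 2.2 and Lemma 7.1]{Fra},
\[
F(z)=\prod_{\ell\ge1}(1-z^\ell)^{Y_\ell},
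\]
where the $Y_\ell$ are independent Poisson variables with means $\theta_\ell r^\ell/\ell$. Let $\Pi$ be a Poisson process on $(0,\infty)$ with intensity $\gamma\,\diff x/x$.

\begin{theorem}[Zeros of the derivatives of $F$]\label{th:F}
Under the same hypothesis, as $k\to\infty$,
\[
\frac1k\sum_{\zeta\in\D:\ F^{(k)}(\zeta)=0}\delta_\zeta\longrightarrow\mu_{\cS(\Pi),1}
\]
in law, for the vague topology on $\D$.
\end{theorem}

\begin{proposition}[Shape of the limits]\label{prop:shape}
Let $\gamma>0$, $t\in(0,1)$ and $k\ge1$.
\begin{enumerate}
\item[(a)] Almost surely, $\mu_{\cS(V),t}$ and $\mu_{\cS(\Pi),1}$ charge infinitely many circles, and $\nu_\infty$ has infinitely many atoms.
\item[(b)] If $\gamma\le1/\log2$, then almost surely the first two measures are carried by the origin and countably many circles, and $\nu_\infty$ is purely atomic. If $\gamma>1/\log2$, then almost surely all three have a nonzero absolutely continuous part.
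\item[(c)] None of $\mu_{\cS(V),t}$, $\nu_\infty$ and $\nu_k$ is deterministic.
\item[(d)] As $y\to\infty$, one has $\E\,\nu_k((y,\infty))\sim1/y$.
\end{enumerate}
\end{proposition}

The value $1/\log2$ is the known threshold above which the set of subsums has positive Lebesgue measure, see Arratia \cite{Arr} and Peres, Simon and Solomyak \cite{PSS}. Its counterpart for invariant sets of a given size is studied in \cite{Bur}. The tail in (d) depends neither on $\gamma$ nor on $k$. For $k=1$ it is the one found by Mezzadri \cite{Mez} for Haar unitary matrices.

\subsection{Method of proof}

The exponents appearing in $p_n$ are sums of cycle lengths, and $z^k\partial_z^k$ multiplies $z^m$ by $m!/(m-k)!$. The Newton polygon, or the Legendre transform as in \cite{KZ}, therefore suggests the formula for $\mu_{\cS,t}$. Three obstacles prevent this from being a proof. The coefficients of $p_n$ are signed counts and may cancel. The trivial bound on their size is a power of $n$, which is too large when $k=O(\log n)$. Finally, the sizes of the coefficients do not determine the zeros: no derivative of $\sum_mz^m$ vanishes in $\D$.

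We instead freeze the permutation and look at $p_n$ near a uniform point of $\T$. At scale $1/n$ we see the function $\Phi$. A coefficient inequality for the Mahler measure \cite{Mah} shows that every frequency in $\cS(V)$ is present in $\Phi$. The main step is Theorem \ref{th:lower}: if $p_n^{(k)}$ were exponentially smaller than predicted on an arc of length of order $k/n$, then one of these frequencies would be missing. To prove it, we invert $z^k\partial_z^k$ near that frequency. We combine the Ehrenpreis cutoffs used for analytic wave front sets \cite[Section 8.4]{Hor} with a Gevrey cutoff, which absorbs the growth of $\Phi$. Compactness of subharmonic functions then gives the distribution of the zeros.

\section{Proof of Theorem \ref{th:main}}\label{sec:main}

We deduce the theorem from a deterministic statement.

\begin{definition}[Admissible sequence]
Consider a sequence of polynomials $P(z)=\prod_j(1-z^{\ell_j})$, with integers $\ell_1\ge\ell_2\ge\dots\ge1$, whose degrees $n$ tend to infinity. Put $v_j=\ell_j/n$, and complete the sequence $v$ with zeros. The sequence is \textbf{admissible with limit $V$} if $\sum_j\sqrt{v_j}$ stays bounded, $v_j\to V_j$ for each $j$, and the $V_j$ are linearly independent over $\mathbb Q$.
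\end{definition}

In this case $P$ has $O(\sqrt n)$ factors, every $V_j$ is positive, and $\sum_j\sqrt{V_j}<\infty$. Since $v_j\le1/j$,
\begin{equation}\label{eq:tail}
\sum_{j>L}v_j\le\sum_{j>L}v_j^{3/4}\le CL^{-1/4}.
\end{equation}
Hence $v\to V$ in $\ell^1$, so that $\sum_jV_j=1$ and $\cS(v)\to\cS(V)$ in the Hausdorff metric.

\begin{lemma}[Reduction to admissible sequences]\label{lem:adm}
Every subsequence of $(p_n)$ has a further subsequence which can be coupled so as to be almost surely admissible, with a Poisson--Dirichlet limit $V$ of parameter $\gamma$. For each $t\in[0,1)$, almost surely $t$ is not the left endpoint of a gap of $\cS(V)$.
\end{lemma}

\begin{proof}
The transfer theorem \cite[Theorem VI.3]{FS}, applied to $g_\Theta$ and $\exp g_\Theta$, gives
\begin{equation}\label{eq:weights}
\theta_\ell r^\ell=\gamma+O(1/\ell),\qquad h_nr^n\sim\ed^Kn^{\gamma-1}/\Gamma(\gamma).
\end{equation}
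Replacing $\theta_\ell$ by $\theta_\ell r^\ell$ does not change the measure. For weights tending to $\gamma$, the ranked normalized cycle lengths converge in law to $V$ by \cite{EU}. Moreover,
\[
\E\,C_\ell=\frac{\theta_\ell h_{n-\ell}}{\ell h_n}\le\frac C\ell\Big(\frac{n-\ell+1}n\Big)^{\gamma-1},
\]
so $\E\sum_j\sqrt{v_j}$ is bounded. The pair $(v,\sum_j\sqrt{v_j})$ is therefore tight, and we apply Skorokhod's theorem to a convergent subsequence. Each vector $(V_1,\dots,V_L)$ has a density, which gives linear independence.

If $V_I$ is the left endpoint of a gap, then $I$ is cofinite, since otherwise adding a small missing term would produce a subsum inside the gap. Finally, $1-t$ is almost surely not a sum of finitely many $V_j$.
\end{proof}

From now until the end of Section \ref{sec:lower}, we fix an admissible sequence $P$ and write $\cS=\cS(V)$. We prove (i)--(iii) with $P$ in place of $p_n$. In cases (i) and (ii) we assume that
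\begin{equation}\label{eq:H}
k\to\infty,\qquad k/n\to t\in[0,1),\qquad t\text{ is not the left endpoint of a gap of }\cS.
\end{equation}
By Lemma \ref{lem:adm}, this implies Theorem \ref{th:main}.

Let $\omega$ be uniform on $\T$. The only randomness is now that of $\omega$ and the $U_j$, with law $\bP$. For $z=\omega\ed^{-s/n}$, define the entire functions
\[
\Phi_n(s)=\frac{P(z)}{P(\omega)}=\prod_j\frac{1-\omega^{\ell_j}\ed^{-sv_j}}{1-\omega^{\ell_j}},
\qquad
\Psi_n(s)=\frac{z^kP^{(k)}(z)}{n^kP(\omega)}.
\]
They have expansions
\begin{equation}\label{eq:exp}
\Phi_n(s)=\sum_{x\in\cS(v)}c_x\ed^{-sx},\qquad
\Psi_n(s)=\sum_{x\in\cS(v)}c_x\Lambda_n(x)\ed^{-sx},\qquad
\Lambda_n(x)=\prod_{q=0}^{k-1}\Big(x-\frac qn\Big).
\end{equation}
We write $\Phi_n^I$ and $\Phi^I$ for the products restricted to $j\in I$, and $y^-=\max(-y,0)$.

\begin{theorem}[Microscopic limit]\label{th:micro}
The product $\Phi$ is almost surely entire, and the following hold.
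\begin{enumerate}
\item[(a)] There are variables $W_n\ge0$ with $\sup_n\bE W_n<\infty$ such that, for all $I$ and all $s\in\C$,
\begin{equation}\label{eq:growth}
\log|\Phi_n^I(s)|\le W_n\sqrt{1+|s|}+v_I(\Re s)^-.
\end{equation}
The same bound holds for $\Phi^I$, with $V_I$ and a variable $W$ such that $\bE\,\ed^{W/2}\le\exp(C\sum_j\sqrt{V_j})$ for an absolute constant $C$. Moreover, $\bE\log|\Phi(s)|=0$ for $\Re s\ge0$.
\item[(b)] The pair $(\omega,\Phi_n)$ converges in law to $(U_0,\Phi)$, for local uniform convergence on $\C$.
\item[(c)] Let $\cL h=h^{(q)}(s_0)$ with $q\ge0$ and $s_0\in\C$, or let $\cL h=\int_\R\kappa(\tau)h(i\tau)\,\diff\tau$ with $|\kappa(\tau)|\le C\ed^{-c|\tau|^{3/4}}$ and $c>0$. Then $\bE\log^+|\cL\Phi|<\infty$, and for every $x\in\cS$,
\[
\bE\log|\cL\Phi|\ge\log|\cL(s\mapsto\ed^{-sx})|.
\]
\end{enumerate}
\end{theorem}

Under \eqref{eq:H}, we define
\[
\psi_t(x)=\int_0^1\log(x-tu)\,\diff u,\qquad
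T(y)=\max_{x\in\cS\cap[t,1]}\big(\psi_t(x)-xy\big),\qquad
u_n(s)=\frac1k\log|\Psi_n(ks)|.
\]
The function $\psi_t$ is strictly concave on $(t,\infty)$. Its derivative is $-\frac1t\log(1-t/x)$ for $t>0$ and $1/x$ for $t=0$. Since $\psi_t'(t+)=+\infty$, the last condition in \eqref{eq:H} ensures that every maximizer in $T(y)$ is larger than $t$.

\begin{theorem}[Upper bound]\label{th:upper}
Assume \eqref{eq:H} and let $R,\epsilon>0$. There is a tight sequence $B_n\ge0$ such that, for large $n$ and all $y\in[-R,R]$ and $\tau\in\R$,
\[
\log|\Psi_n(ky+i\tau)|\le k\big(T(y)+\epsilon\big)+B_n\sqrt{k+|\tau|}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{th:lower}
Assume \eqref{eq:H}. Let $y,\tau_0\in\R$, let $x_0$ be a maximizer in $T(y)$, and let $\delta>27|\psi_t'(x_0)-y|$. For every $\epsilon>0$,
\[
\bP\Big[\max_{|\tau-\tau_0|\le\delta}u_n(y+i\tau)\le T(y)-\epsilon\Big]\longrightarrow0.
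\]
\end{theorem}

These three results are proved in Sections \ref{sec:micro}, \ref{sec:upper} and \ref{sec:lower}. To return to the global scale, let $Z_n$ be $1/k$ times the counting measure of the zeros of $s\mapsto\Psi_n(ks)$. We use the coordinates $s=y+i\tau$.

\begin{lemma}[Averaging over the base point]\label{lem:avg}
Suppose that $(\omega,Z_n)$ converges in law to $(U_0,Z)$ for the vague topology, where $Z$ is independent of $U_0$ and $\bE Z=\frac1{2\pi}\nu(\diff y)\,\diff\tau$. Suppose also that $\limsup\Xi_{n,k}(\R\times\T)\le\nu(\R)<\infty$. Then $\Xi_{n,k}\to\nu\otimes\m_1$ weakly.
\end{lemma}

\begin{proof}
Let $h\ge0$ be continuous with compact support on $\R\times\T$, and let $\varphi$ be a continuous probability density supported in $[-\eta,\eta]$. A zero $\zeta\ne0$ of $P^{(k)}$ gives an atom of $Z_n$ at $y+i\tau$ exactly when $y=\frac nk\log\frac1{|\zeta|}$ and $\omega=\ed^{ik\tau/n}\zeta/|\zeta|$. Changing variables from $\omega$ to $\tau$, we get
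\[
2\pi\,\bE\int h(y,\omega)\varphi(\tau)\,\diff Z_n
=\iint h(y,\ed^{ik\tau/n}w)\,\varphi(\tau)\,\diff\tau\;\Xi_{n,k}(\diff y,\diff w).
\]
By Fatou's lemma, the lower limit of the left side is at least $\int h\,\diff(\nu\otimes\m_1)$. As $k\le n$, the right side tends to $\int h\,\diff\Xi_{n,k}$ when $\eta\to0$, uniformly in $n$. Thus $\liminf\Xi_{n,k}(O)\ge(\nu\otimes\m_1)(O)$ for every open set $O$. The bound on the total mass and the portmanteau theorem conclude the proof.
\end{proof}

\subsection{Fixed order}

For real $\tau$, we have $\Phi(s+i\tau)=\Phi(i\tau)\widetilde\Phi(s)$, where $\widetilde\Phi$ is built from the variables $U_j\ed^{-i\tau V_j}$ and has the law of $\Phi$. Since $\bE\log|\Phi(i\tau)|=0$,
\[
\frac1k\,\bE\log|\Phi^{(k)}(ks)|=J_k(\Re s).
\]
Parts (c) and (a) of Theorem \ref{th:micro}, with Cauchy's estimate on a circle of radius one, give
\begin{equation}\label{eq:J}
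\max_{x\in\cS}(\log x-xy)\le J_k(y)\le y^-+C\sqrt{1+|y|}.
\end{equation}
On compact sets, $\log|\Phi^{(k)}|$ is bounded above by $C(1+W)$ and its mean is bounded below. Hence $J_k(\Re s)$ is subharmonic, so that $J_k$ is convex, and the Laplacian commutes with $\bE$. The set $\cS$ contains $1$ and arbitrarily small positive numbers. By \eqref{eq:J}, the slope of $J_k$ therefore tends to $-1$ at $-\infty$ and to $0$ at $+\infty$. This shows that $\nu_k=J_k''$ is a probability measure.

By \eqref{eq:exp}, $\Psi_n=\Lambda_n(-\partial_s)\Phi_n$. Thus $(\omega,\Psi_n)$ converges in law to $(U_0,(-1)^k\Phi^{(k)})$, and $\Phi^{(k)}$ is almost surely not identically zero by \eqref{eq:J}. Hurwitz's theorem gives the hypothesis of Lemma \ref{lem:avg}, with $Z=\frac1{2\pi k}\Delta\log|\Phi^{(k)}(k\,\cdot)|$ and $\nu=\nu_k$. The limit is supported in $\{y\ge0\}$ by the Gauss--Lucas theorem. This proves (iii).

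\subsection{Growing order}

We first describe $T$. Put $x_*=\min(\cS\cap[t,1])$. Let $\widetilde\psi$ be the function on $[x_*,1]$ which equals $\psi_t$ on $\cS$ and interpolates linearly across the gaps. It is concave, and $T(y)=\max_{x_*\le x\le1}(\widetilde\psi(x)-xy)$. Since $-T'(y)$ is the maximizer whenever the latter is unique,
\begin{equation}\label{eq:T}
T''\text{ is the image of the Lebesgue measure on $(x_*,1)$ under }\widetilde\psi'.
\end{equation}
Here $\widetilde\psi'=\psi_t'$ almost everywhere on $\cS$, and on a gap $\widetilde\psi'$ is the average of $\psi_t'$ over that gap.

Let $\mathcal E=\psi_t'(\cS\cap(t,1])$, a closed subset of $\R$. On each component of $\R\setminus\mathcal E$, the maximum in $T$ is attained at $1$ or at an endpoint of one fixed gap. Thus $T$ is locally affine outside the union of $\mathcal E$ and a countable set.

We use two standard facts \cite[Theorem 4.1.9]{Hor}. First, a sequence of subharmonic functions on a domain which is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\mathrm{loc}}$ to a subharmonic function. Second, if $u_n\to u$ in this sense, then $\limsup\max_Hu_n\le\max_Hu$ for every compact set $H$ (Hartogs' lemma).

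\begin{proposition}[Convergence of the potential]\label{prop:pot}
Under \eqref{eq:H}, $u_n(s)\to T(\Re s)$ in $L^1_{\mathrm{loc}}(\C)$, in probability.
\end{proposition}

\begin{proof}
We choose a countable family of vertical segments to which Theorem \ref{th:lower} applies. If $y\in\mathcal E$, the maximizer satisfies $\psi_t'(x_0)=y$, so every $\delta>0$ is allowed. For $y$ in a countable dense subset of $\mathcal E$, we take all the segments $y+i[\tau_1,\tau_2]$ with rational $\tau_1<\tau_2$. In each maximal open interval on which $T$ is affine, we choose one point $y$ and one sufficiently long segment above it.

By Theorems \ref{th:upper} and \ref{th:lower}, every subsequence has a further subsequence along which, almost surely,
\[
\limsup_n\sup_{|s|\le R}\big(u_n(s)-T(\Re s)\big)\le0,\qquad
\liminf_n\max_{s\in H}\big(u_n(s)-T(\Re s)\big)\ge0
\]
for all $R$ and all segments $H$ of the family. Fix such an $\omega$. The sequence is then relatively compact in $L^1_{\mathrm{loc}}$. Let $u$ be a subharmonic limit point. We have $u(s)\le T(\Re s)$ everywhere, and the set where equality holds is closed by upper semicontinuity. By Hartogs' lemma this set meets every segment of the family. It therefore contains $\mathcal E+i\R$. By the maximum principle, it also contains every open strip on which $T(\Re s)$ is affine. These sets together are dense in $\C$, so $u(s)=T(\Re s)$ everywhere.
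\end{proof}

It follows that $Z_n=\frac1{2\pi}\Delta u_n$ converges vaguely in probability to $\frac1{2\pi}T''(\diff y)\,\diff\tau$. If $x_*>t$, then $t$ lies in a gap with right endpoint $x_*$. Since $\cS(v)\to\cS$, the polynomial $P^{(k)}$ then vanishes at the origin to order at least $(x_*-t-o(1))n$. In all cases, the mass of $\Xi_{n,k}$ is at most $1-x_*+o(1)$, while $T''(\R)=1-x_*$. Lemma \ref{lem:avg} yields
\[
\Xi_{n,k}\longrightarrow T''\otimes\m_1.
\]
For $t=0$, \eqref{eq:T} gives $T''=\nu_\infty$, which is (ii). For $t>0$, we take the image under $(y,w)\mapsto w\ed^{-ky/n}$ and add the remaining mass $x_*-t+o(1)$ at the origin. Since $\exp(-t\widetilde\psi'(x))=\rho(x)$ almost everywhere, we obtain (i). \qed

\section{Microscopic limit: proof of Theorem \ref{th:micro}}\label{sec:micro}

(a) Let $u\in\T\setminus\{1\}$ and $x\in[0,1]$, and put $a=x/|1-u|$. We have
\begin{equation}\label{eq:factor}
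\frac{1-u\ed^{-sx}}{1-u}=1+\frac{u(1-\ed^{-sx})}{1-u}=\ed^{-sx}\Big(1+\frac{\ed^{sx}-1}{1-u}\Big).
\end{equation}
We use the second expression if $\Re s\ge0$ and the third otherwise. The modulus is then at most $\ed^{x(\Re s)^-}(1+a|s|)$. By Bernoulli's inequality,
\[
\log(1+a|s|)\le2\log\big(1+\sqrt{a|s|}\big)\le2\sqrt{1+|s|}\,\log(1+\sqrt a).
\]
This gives \eqref{eq:growth} with $W_n=2\sum_j\log(1+\sqrt{a_j})$ and $a_j=v_j/|1-\omega^{\ell_j}|$. We define $W$ in the same way from $a_j=V_j/|1-U_j|$. Each $\omega^{\ell_j}$ is uniform, and $\bE|1-U_1|^{-p}<\infty$ for $p<1$. Hence $\bE W_n\le C\sum_j\sqrt{v_j}$ and, by independence, $\bE\,\ed^{W/2}\le\prod_j(1+C\sqrt{V_j})$.

By \eqref{eq:factor}, the $j$-th factor differs from $1$ by at most $a_j|s|\ed^{|s|}$. For both products, \eqref{eq:tail} gives
\begin{equation}\label{eq:tail2}
\bE\Big(\sum_{j>L}a_j\Big)^{3/4}\le CL^{-1/4}.
\end{equation}
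In particular, $\Phi$ almost surely converges locally uniformly. If $\Re s\ge0$, the logarithm of the modulus of each factor is centered by Jensen's formula, and the positive parts have summable means. The series of logarithms thus converges in $L^1$, and $\bE\log|\Phi(s)|=0$.

\smallskip
(b) Let $(m_0,\dots,m_L)$ be a nonzero integer vector. By linear independence, $m_0+\sum_{j\le L}m_j\ell_j\ne0$ for large $n$. Weyl's criterion shows that $(\omega,\omega^{\ell_1},\dots,\omega^{\ell_L})$ converges in law to $(U_0,\dots,U_L)$. This proves the claim for the products of the first $L$ factors. By \eqref{eq:tail2}, the product of the other factors tends to $1$ locally uniformly in probability as $L\to\infty$, uniformly in $n$.

\smallskip
(c) With $[L]=\{1,\dots,L\}$, we have
\[
\cL\Phi^{[L]}\prod_{j\le L}(1-U_j)=\sum_{I\subset[L]}(-1)^{|I|}\,\cL(\ed^{-sV_I})\prod_{j\in I}U_j.
\]
The right side is affine in each $U_j$. We apply Jensen's formula $\bE\log|A+BU_j|=\max(\log|A|,\log|B|)$ to one variable at a time. Since $\bE\log|1-U_j|=0$, this gives
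\[
\bE\log|\cL\Phi^{[L]}|\ge\log|\cL(\ed^{-sV_I})|\qquad\text{for every }I\subset[L].
\]
Part (a) and Young's inequality $W|\tau|^{1/2}\le\frac c2|\tau|^{3/4}+CW^3$ show that $\cL\Phi^{[L]}\to\cL\Phi$ almost surely. They also show that $\log|\cL\Phi^{[L]}|\le C(1+W)^3$, which is integrable. The reverse Fatou lemma proves the claim for $x=V_I$ with $I$ finite. Such points are dense in $\cS$, and $x\mapsto\cL(\ed^{-sx})$ is continuous. \qed

\section{Upper bound: proof of Theorem \ref{th:upper}}\label{sec:upper}

Suppose first that $t>0$. Since $P$ has $O(\sqrt k)$ factors, the variables
\[
B_n=\frac1{\sqrt k}\sum_j\log\frac2{|1-\omega^{\ell_j}|}
\]
have bounded means, and $\sum_x|c_x|\le\exp(B_n\sqrt k)$. For integers $0\le m<k$ we have $\Lambda_n(m/n)=0$. If $m\ge k$ and $m/n\to x$, Stirling's formula gives $\frac1k\log\Lambda_n(m/n)\to\psi_t(x)$. As $\cS(v)\to\cS$, compactness shows that for large $n$,
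\[
\Lambda_n(x)\ed^{-kxy}\le\ed^{k(T(y)+\epsilon)}\qquad(x\in\cS(v),\ |y|\le R).
\]
The result follows from \eqref{eq:exp}.

Suppose now that $t=0$. Choose $\eta>0$ with $\log\eta\le-2R$ and $\eta^2R+2\eta\le\epsilon/2$. By \eqref{eq:tail}, we can fix $L$ such that $\sum_{j>L}v_j\le\eta^2$ for all $n$. Write
\[
P(z)=\sum_{I\subset[L]}(-1)^{|I|}z^{\ell_I}Q(z),\qquad Q(z)=\prod_{j>L}(1-z^{\ell_j}).
\]
Let $s=ky+i\tau$ and $z=\omega\ed^{-s/n}$. Fix $I\subset[L]$ and put $x=\max(v_I,\eta)$. On the circle $|w-z|=|z|k/(nx)$, we have $|w|^{\ell_I}\le\ed^{k-kyv_I}$. Cauchy's estimate on this circle and the bound $k!\le\ed\sqrt k\,(k/\ed)^k$ give
\[
n^{-k}\big|z^k(z^{\ell_I}Q)^{(k)}\big|\le\ed\sqrt k\;\ed^{k(\log x-yv_I)}\max_w|Q(w)|.
\]
If $v_I<\eta$, then $\log x-yv_I\le-R\le T(y)$, because $1\in\cS$. Otherwise $\log x-yv_I\le T(y)+o(1)$ uniformly in $|y|\le R$, because $v_I\to V_I\in\cS$.

Since $k/n\to0$, for large $n$ each point of the circle has the form $w=\omega\ed^{-s'/n}$ with $|s'-s|\le2k/\eta$. By \eqref{eq:growth},
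\[
\log\Big|\frac{Q(w)}{Q(\omega)}\Big|\le W_n\sqrt{1+k(R+2/\eta)+|\tau|}+k(\eta^2R+2\eta).
\]
Finally, $|Q(\omega)/P(\omega)|=\prod_{j\le L}|1-\omega^{\ell_j}|^{-1}$ is tight. Summing over the $2^L$ sets $I$ completes the proof. \qed

\section{Lower bound: proof of Theorem \ref{th:lower}}\label{sec:lower}

We may assume that $\tau_0=0$. Indeed, $\omega'=\omega\ed^{-ik\tau_0/n}$ is uniform, and the function $u_n$ built from $\omega'$ is
\[
u_n(\cdot+i\tau_0)-\frac1k\log\Big|\frac{P(\omega')}{P(\omega)}\Big|.
\]
The last term tends to zero in probability, by \eqref{eq:growth} applied at $\omega$ and at $\omega'$.

We use the convention $\widehat h(\tau)=\frac1{2\pi}\int h(x)\ed^{i\tau x}\diff x$, so that $h(x)=\int\widehat h(\tau)\ed^{-i\tau x}\diff\tau$. The constants $C,c>0$ below do not depend on $n$, $\tau$ or $q$.

\subsection*{The inverse multiplier}
Fix $\beta$ with $|\psi_t'(x_0)-y|<\beta<\delta/27$. Choose $\eta>0$ so small that $3\eta<x_0-t$, that $3\beta\eta<\epsilon$, and that
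\[
|\psi_t(x)-\psi_t(x_0)-y(x-x_0)|<3\beta\eta\qquad(x\in\C,\ |x-x_0|\le3\eta).
\]
On this disk, the Riemann sums $\frac1k\sum_{q<k}\log(x-q/n)$ converge uniformly to $\psi_t(x)$. Recall that $T(y)=\psi_t(x_0)-x_0y$. For large $n$, the function
\[
M_n(x)=\frac{\ed^{k(T(y)+xy)}}{\Lambda_n(x)}
\]
is therefore holomorphic on the disk and bounded there by $\ed^{3\beta\eta k}$. By Cauchy's estimate,
\begin{equation}\label{eq:M}
|M_n^{(q)}(x)|\le q!\,\eta^{-q}\ed^{3\beta\eta k}\qquad(|x-x_0|\le2\eta,\ q\ge0).
\end{equation}

\subsection*{The cutoff}
Fix a Gevrey function $\chi$ of order $4/3$, supported in $[x_0-\eta,x_0+\eta]$, with $\chi(x_0)\ne0$, see \cite[Theorem 1.3.5]{Hor}. Thus $\|\chi^{(q)}\|_\infty\le C(Cq^{4/3})^q$ for all $q\ge0$, with $0^0=1$. Taking $q=\lfloor(|\tau|/\ed C)^{3/4}\rfloor$ shows that
\begin{equation}\label{eq:opt}
\inf_{q\ge0}\big(Cq^{4/3}/|\tau|\big)^q\le\ed^{1-c|\tau|^{3/4}},
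\end{equation}
and hence $|\widehat\chi(\tau)|\le C\ed^{-c|\tau|^{3/4}}$.

Put $N=\lfloor\eta\delta k/9\rfloor$. Let $\chi_N$ be the convolution of $\chi$ with $N$ copies of the uniform density on $[-\eta/N,\eta/N]$. It is supported within distance $2\eta$ of $x_0$. The derivative of this uniform density is a measure of total variation $N/\eta$, so
\begin{equation}\label{eq:chi}
\|\chi_N^{(p+j)}\|_\infty\le(N/\eta)^p\|\chi^{(j)}\|_\infty\qquad(0\le p\le N,\ j\ge0).
\end{equation}

Let $H_n=\chi_NM_n$. We apply Leibniz's rule twice, and use \eqref{eq:M}, \eqref{eq:chi} and the inequality $(p+j)!\le2^{p+j}p!\,j!$. For every $q\ge0$,
\begin{align*}
\|H_n^{(N+q)}\|_\infty
&\le C\ed^{3\beta\eta k}\sum_{p=0}^N\sum_{j=0}^q\binom Np\binom qj
\Big(\frac N\eta\Big)^p(Cq^{4/3})^j\Big(\frac{2N}\eta\Big)^{N-p}\Big(\frac{2q}\eta\Big)^{q-j}\\
&\le C\ed^{3\beta\eta k}\Big(\frac{3N}\eta\Big)^N(C'q^{4/3})^q.
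\end{align*}
We integrate by parts $N+q$ times and apply \eqref{eq:opt}. If $|\tau|\ge\delta k$, then $3N/(\eta|\tau|)\le1/3$. With $\lambda=\eta(\delta/9-3\beta)>0$, we obtain the first of the bounds
\begin{equation}\label{eq:kernel}
|\widehat H_n(\tau)|\le C\ed^{-\lambda k-c|\tau|^{3/4}}\quad(|\tau|\ge\delta k),
\qquad
|\widehat H_n(\tau)|\le C\ed^{3\beta\eta k}\quad(\tau\in\R).
\end{equation}
The second follows from $\|H_n\|_\infty\le C\ed^{3\beta\eta k}$.

\subsection*{Recovering the frequency $x_0$}
By \eqref{eq:exp} and Fourier inversion,
\begin{equation}\label{eq:key}
X_n:=\int_\R\widehat\chi_N(\tau)\Phi_n(i\tau)\,\diff\tau
=\ed^{-kT(y)}\int_\R\widehat H_n(\tau)\Psi_n(ky+i\tau)\,\diff\tau,
\end{equation}
since both sides equal $\sum_xc_x\chi_N(x)$.

Consider the first integral. We have
\[
\widehat\chi_N(\tau)=\widehat\chi(\tau)\Big(\frac{\sin(\eta\tau/N)}{\eta\tau/N}\Big)^N.
\]
This is bounded in modulus by $|\widehat\chi(\tau)|$, and it converges to $\widehat\chi$ locally uniformly because $N\to\infty$. By \eqref{eq:growth}, the contribution of $|\tau|>R$ tends to zero in probability as $R\to\infty$, uniformly in $n$. Theorem \ref{th:micro}(b) then shows that $X_n$ converges in law to $X=\int\widehat\chi(\tau)\Phi(i\tau)\,\diff\tau$. As $x_0\in\cS$, Theorem \ref{th:micro}(c) gives
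\[
\bE\log|X|\ge\log|\chi(x_0)|>-\infty.
\]
Hence $X\ne0$ almost surely.

Consider now the right side of \eqref{eq:key}. By \eqref{eq:kernel} and Theorem \ref{th:upper}, applied with $\lambda/2$ in place of $\epsilon$, the range $|\tau|\ge\delta k$ contributes at most
\[
C\ed^{-\lambda k/2+B_n\sqrt k}\int_\R\ed^{B_n\sqrt{|\tau|}-c|\tau|^{3/4}}\diff\tau.
\]
This tends to zero in probability. Let $\mathcal A_n$ be the event in the statement of the theorem. On $\mathcal A_n$, the range $|\tau|\le\delta k$ contributes at most $Ck\,\ed^{(3\beta\eta-\epsilon)k}$, which also tends to zero. Thus $X_n\mathbf 1_{\mathcal A_n}\to0$ in probability, and
\[
\limsup_n\bP[\mathcal A_n]\le\inf_{a>0}\bP[|X|\le a]=0.
\]
This proves the theorem. \qed

\section{Derivatives of the limit function: proof of Theorem \ref{th:F}}

For each $k$ we build a copy of $F$ from $\Pi$, and we prove almost sure convergence for these copies. By \eqref{eq:weights}, there is an increasing sequence $(e_\ell)_{\ell\ge0}$ of positive numbers such that
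\[
\gamma\log(e_\ell/e_{\ell-1})=\theta_\ell r^\ell/\ell\qquad\text{and}\qquad e_\ell\sim\ell.
\]
For $\xi>e_0/k$, let $\ell_k(\xi)$ be the integer $\ell$ with $e_{\ell-1}<k\xi\le e_\ell$. Then $\ell_k(\xi)/k\to\xi$, and $k\xi/C\le\ell_k(\xi)\le Ck\xi$. The function
\[
F_k(z)=\prod_{\xi\in\Pi,\ \xi>e_0/k}\big(1-z^{\ell_k(\xi)}\big)
\]
has the law of $F$.

For an integer $R\ge1$, let $\Pi_R=\Pi\cap(0,R]$, and let $\Sigma_R$ be the sum of its points. Let $P_{k,R}$ be the above product restricted to $\Pi_R$. Almost surely, $\sum_{\xi\in\Pi_R}\sqrt\xi<\infty$ and the points of $\Pi$ are linearly independent over $\mathbb Q$. The sequence $(P_{k,R})_k$ is then admissible with limit $\Pi_R/\Sigma_R$, and its degrees satisfy $k/n\to t=1/\Sigma_R$. For large $R$ we have $t<1$. The law of $\Sigma_R$ has no atom, so by the Mecke formula no cofinite subsum of $\Pi_R$ equals $1$, almost surely. As in Lemma \ref{lem:adm}, this gives \eqref{eq:H}.

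We apply Proposition \ref{prop:pot} on rectangles of height $2\pi n/k$, which $s\mapsto\omega\ed^{-ks/n}$ maps onto annuli. Since $P_{k,R}$ has $O(\sqrt k)$ factors, $\frac1k\log|P_{k,R}(\omega)|\to0$ in probability. Using $\psi_t(x)=\psi_1(x/t)+\log t$, we obtain
\begin{equation}\label{eq:wR}
\frac1k\log\big|k^{-k}P_{k,R}^{(k)}(z)\big|\longrightarrow
w_R(z):=\max_{x\in\cS(\Pi_R),\ x\ge1}\big(\psi_1(x)+(x-1)\log|z|\big)
\end{equation}
in $L^1_{\mathrm{loc}}(\C\setminus\{0\})$. Define $w$ on $\D$ by the same formula, with $\cS(\Pi)$ in place of $\cS(\Pi_R)$. These two sets agree on $[0,R]$, and $\psi_1(x)\le\log x$. On any compact annulus in $\D\setminus\{0\}$, we therefore have $w_R=w$ for large $R$.

It remains to remove the truncation. The series $F_k-P_{k,R}$ only contains powers $z^m$ with $m\ge Rk/C$, and we may assume $R\ge C$. The coefficient of $z^m$ is a signed count of subsets of $\Pi\cap(e_0/m,Cm]$. By the law of large numbers, it is bounded in modulus by $m^{C'}$ for $m\ge k\ge2$, where $C'$ depends only on $\Pi$. Let $\rho\in(0,1)$. If $R$ and then $k$ are large enough, we get
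\[
\max_{|z|\le\rho}k^{-k}\big|(F_k-P_{k,R})^{(k)}(z)\big|
\le\sum_{m\ge Rk/C}m^{C'}(m/k)^k\rho^{m-k}\le\ed^{-cRk},
\]
where $c>0$ does not depend on $R$ or $k$.

Given a compact annulus in $\{0<|z|\le\rho\}$, choose $R$ so that $w_R=w>1-cR$ on it. By \eqref{eq:wR}, the subharmonic functions $\frac1k\log|k^{-k}F_k^{(k)}|$ converge to $w$ in measure on this annulus, and they are uniformly bounded above there. By the maximum principle and compactness, they converge to $w$ in $L^1_{\mathrm{loc}}(\D)$. The normalized zero measures thus converge vaguely to $\frac1{2\pi}\Delta w$. This measure is rotationally invariant. It gives to the closed disk of radius $\rho$ the mass $x-1$, where $x$ is the largest maximizer in $w(\rho)$. The computation leading to \eqref{eq:T} identifies it with $\mu_{\cS(\Pi),1}$. \qed

\section{Shape of the limits: proof of Proposition \ref{prop:shape}}

We use two classical descriptions of $V$, see \cite[Chapter 9]{Kin}. First, let $G$ be a Gamma variable with parameter $\gamma$, independent of $V$. Then $GV$ is a Poisson process with intensity $\gamma\ed^{-x}\diff x/x$. It can be coupled with $\Pi_1$ so that the two differ by finitely many points. Second, $V$ is the decreasing rearrangement of $(D_{j-1}-D_j)_{j\ge1}$, where $D_0=1$ and $-\log D_j$ is a random walk whose steps are exponential with mean $1/\gamma$.

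\smallskip
(a) With positive probability, some point of $\Pi\cap(1,\ed]$ exceeds the sum of all smaller points. Dilations act ergodically on $\Pi$, so almost surely there are both arbitrarily small and arbitrarily large points with this property. Each is the right endpoint of a gap. Thus $\cS(\Pi)$ has infinitely many gaps in $(1,\infty)$. By the coupling, the gaps of $\cS(V)$ accumulate at $0$. They also accumulate at $1$, by the symmetry $x\mapsto1-x$. Distinct gaps to the right of $t$ give distinct circles, and distinct gaps give distinct atoms of $\nu_\infty$.

\smallskip
(b) The gaps contribute circles or atoms, and the set of subsums contributes an absolutely continuous measure. We must therefore decide when this set has positive Lebesgue measure. That property is unchanged by adding or removing a term $a$, since $\cS(\xi\cup\{a\})=\cS(\xi)\cup(a+\cS(\xi))$. Under the coupling, it is thus the same for $V$, for every $\Pi_R$, and for $\Pi$.

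The set $\cS(V)$ is covered by $2^L$ intervals of length $D_L$. If $\gamma\le1/\log2$, then $\log(2^LD_L)$ is a nondegenerate random walk with nonpositive drift. Its lower limit is $-\infty$, so $\cS(V)$ is a null set.

If $\gamma>1/\log2$, then $\cS(\Pi_1)$ almost surely has positive measure, by \cite[Proposition 1.2]{PSS}. The same holds for $\cS'=\cS((V_j)_{j>L})$, and $1-\cS'\subset\cS(V)\cap(t,1]$ for large $L$. Similarly, $\xi+\cS(\Pi_1)\subset\cS(\Pi)\cap(1,\infty)$ for any point $\xi>1$ of $\Pi$.

\smallskip
(c) For every $\epsilon>0$, the event $\{\sum_{j\ge2}\sqrt{V_j}\le\epsilon\}$ has positive probability, as one sees by taking $D_1$ small. On this event, for small $\epsilon$, one gap contains $(\epsilon,1-\epsilon)$. Hence $\mu_{\cS(V),t}(\{0\})$ can be arbitrarily close to $1-t$, and the largest atom of $\nu_\infty$ can have mass arbitrarily close to $1$. By (a), these values are almost surely not attained, so neither measure is deterministic.

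Next, take any sequence of values of $V$ along which $\sum_{j\ge2}\sqrt{V_j}\to0$. Then $\Phi(s)\to(1-U_1\ed^{-s})/(1-U_1)$ locally uniformly in probability. Theorem \ref{th:micro}(a) gives the uniform integrability of $\log^+|\Phi^{(k)}(ky)|$, so $\limsup J_k(y)\le-y$. By \eqref{eq:J}, $J_k(y)\to-y$ for every $y$. Convexity then implies that $\nu_k\to0$ vaguely. Therefore $\nu_k$ cannot almost surely equal a fixed probability measure.

\smallskip
(d) For a positive sequence $\xi$ with $\sum_j\sqrt{\xi_j}<\infty$, let $\Phi_\xi$ be the product \eqref{eq:Phi} built from $\xi$, and put
\[
\mathcal J(\xi)=\frac1k\,\bE\log\Big|\frac{\Phi_\xi^{(k)}(k)}{\Phi_\xi(k)}\Big|.
\]
By scaling and Theorem \ref{th:micro}(a), $\mathcal J(yV)=J_k(y)+\log y$ for $y>0$. Adding a term to $\xi$ cannot decrease $\mathcal J(\xi)$, by Jensen's formula in the new variable $U_j$. The Poisson process $yGV$ has intensity $\gamma\ed^{-x/y}\diff x/x$, so increasing $y$ adds finitely many points. Setting $f(y)=\E\,J_k(yG)$, we find that $f(y)+\log y=\E\,\mathcal J(yGV)$ is nondecreasing.

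This quantity is also bounded above. Indeed, for $\Re s\ge1/2$, the logarithmic derivative $\Phi_\xi'/\Phi_\xi$ is a sum of centered terms which are independent given $\xi$. For $\xi=yGV$, this gives
\[
\E\,\bE\Big|\frac{\Phi_\xi'(s)}{\Phi_\xi(s)}\Big|^2
=\E\sum_j\frac{\xi_j^2}{\ed^{2\xi_j\Re s}-1}
\le\gamma\int_0^\infty\frac{x\,\diff x}{\ed^x-1}.
\]
By Cauchy's formula, each derivative of $\Phi_\xi'/\Phi_\xi$ at $s=k$ is bounded in $L^2$, uniformly in $y$. The ratio $\Phi_\xi^{(k)}/\Phi_\xi$ is a fixed polynomial in $\Phi_\xi'/\Phi_\xi$ and its derivatives, which gives the upper bound.

As $f(y)\ge-\gamma y$ by \eqref{eq:J}, the function $f(y)+\log y$ has a finite limit at infinity. Since $f$ is convex, it follows that $yf'(y)\to-1$. Put $\overline\nu(x)=\E\,\nu_k((x,\infty))$. Then $-f'(y)=\E[G\,\overline\nu(yG)]$, so that
\[
\int_0^\infty x^\gamma\,\overline\nu(x)\,\ed^{-x/y}\,\diff x\sim\Gamma(\gamma)\,y^\gamma.
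\]
Karamata's Tauberian theorem gives $\int_0^yx^\gamma\overline\nu(x)\,\diff x\sim y^\gamma/\gamma$. Since $\overline\nu$ is monotone, $\overline\nu(y)\sim1/y$. \qed

\end{document}
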